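\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\setlist{nolistsep}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{\bf A Short Proof of Fairness and Optimality\\ in Sequential Healthcare Rationing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A reserve system rations a scarce medical resource through categories that have their own capacities and priorities. The main theorem of Sun (2025) states that the Sequential Category Updating rule has twelve fairness, efficiency, incentive and consistency properties. We give a short, self-contained proof of all twelve, with respect for precedence taken in the order in which the rule processes the categories. The proof rests on one comparison between the output and any other optimal matching, and it needs no augmenting paths or flows. We also show that the accompanying uniqueness theorem is false as stated. It becomes true if every unit can be allocated, or if the precedence axiom is extended to vacancies. The original axioms always determine which agents are served.
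\end{abstract}

\section{Introduction}

When vaccines or ventilators are scarce, a health authority should serve as many people as it can and be able to justify each refusal. The reserve systems of \citet{PSUY} divide the supply among categories, each of which ranks the agents eligible for it. An agent may qualify for several categories, so the category that serves her affects who else can be served. \citet{AB} show how to respect all the rankings while serving the largest possible number of agents.

\citet{Sun} adds an arbitrary precedence order over the categories and proposes the Sequential Category Updating (SCU) rule. The main theorem of that paper (Theorem~4) establishes twelve properties of the rule. A companion result (Theorem~5) states that four of them characterize it under a strict precedence order. The proofs use augmenting paths, two lemmas on the agents whose assignments the rule fixes, several case analyses, and an induction over categories. This leads to our question: \emph{Is there one elementary fact about the output from which these properties follow?}

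There is. List the eligible agent--category pairs by precedence and then by priority. Whenever another optimal matching uses a pair that SCU does not, it gives up an earlier pair that SCU uses (Lemma~\ref{lem:key}). Table~\ref{tab} compares the two proofs, and our contributions are as follows.

\begin{itemize}
\item \textbf{First,} we derive the whole main theorem from this fact (Theorem~\ref{thm:main}). Capacities, strict priorities, preferential categories and precedence orders are arbitrary. If categories are tied, respect for precedence refers to the rule's tie-broken order. Without tie-breaking, no rule satisfies the axioms (Example~\ref{ex:ties}).
\item \textbf{Second,} our argument covers improvements that make an agent eligible for new categories. These are needed to rule out gains from hiding, and the original argument does not handle them (Example~\ref{ex:improve}).
\item \textbf{Third,} we refute the uniqueness theorem as stated (Example~\ref{ex:unique}). We prove it when the precedence axiom also covers vacancies or when all units can be allocated, and we show that the original axioms always determine the set of matched agents (Theorem~\ref{thm:unique}).
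\end{itemize}

\begin{table}[tb]
\centering
\begin{tabular}{lll}
\toprule
\textbf{step} & \textbf{\citet{Sun}} & \textbf{this paper}\\
\midrule
both maxima are attainable & augmenting paths & move one agent\\
priorities, swaps, precedence & a lemma, a proposition, a direct argument & Lemma~\ref{lem:key} and one swap\\
incentives & cases on the improved category & Lemma~\ref{lem:key}, twice\\
consistency & comparison of two executions & Lemma~\ref{lem:key}\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of the main theorem.}
\label{tab}
\end{table}

\section{Related Work}

The basic model is due to \citet{PSUY} and \citet{AB}. Precedence orders were studied by \citet{KS}, and respect for improvements comes from \citet{BS}. The SCU rule, the two axioms of Section~\ref{sec:axioms}, and the statements of Lemma~\ref{lem:exist} and Theorem~\ref{thm:main} are due to \citet{Sun}. All our comments refer to the February 2025 version of that paper.

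The closest precedent for our method is \citet[Propositions~3.1 and~3.2]{DG}. They compute a lexicographically extreme maximum matching by scanning the edges. They prove truthfulness by observing that, after a profitable misreport, both outcomes would be optimal in both instances. We borrow this step. Their tie-breaking order is fixed, whereas ours changes with the priorities. Exchange arguments for respect for priorities appear in \citet{AB} and in \citet{BEK}, who use perturbed maximum-weight matchings. Lemma~\ref{lem:exist} is a form of a classical fact on transversals \citep{MD}, which we prove by the familiar device of choosing a closest optimum. Our contribution is to show that these elementary ideas suffice for the entire theorem.

More recently, \citet{DIY} generalize the reserve stage of SCU, which they also describe as a scan over pairs, and embed it in deferred acceptance. In their model unused reserves become open seats. Their characterization determines each student's school and leaves her seat type free. Theorem~\ref{thm:unique}(iii) is a conclusion of the same kind for Sun's model and axioms.

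\section{Preliminaries}

A reserve system has finite sets $I$ of agents and $C$ of categories. Category $c$ has a nonnegative integer capacity $q_c$ and a strict linear order $\succ_c$ on $I\cup\{\emptyset\}$. Agent $i$ is \emph{eligible} for $c$ if $i\succ_c\emptyset$, and $E$ denotes the set of eligible pairs $(i,c)$.

A \emph{matching} is a set $\mu\subseteq I\times C$ in which each agent occurs at most once and each category $c$ at most $q_c$ times. We write $\mu(c)$ for the set of agents assigned to $c$, and $\mu(i)$ for the category of $i$, with $\mu(i)=\emptyset$ if she is unmatched. The \emph{load} of $c$ is $|\mu(c)|$. The category is \emph{full} if its load is $q_c$, and has a \emph{vacancy} otherwise.

\subsection{Fundamental Axioms}

\begin{definition}
Let $\Psi$ be the set of matchings contained in $E$. A matching $\mu$ satisfies
\begin{itemize}
\item \emph{eligibility compliance} if $\mu\in\Psi$;
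\item \emph{respect for priorities} if there are no $i,j,c$ with $\mu(i)=\emptyset$, $\mu(j)=c$ and $i\succ_c j$;
\item \emph{non-wastefulness} if no unmatched agent is eligible for a category with a vacancy;
\item \emph{maximum cardinality} if it maximizes $|\mu|$ over $\Psi$.
\end{itemize}
\end{definition}

\subsection{Additional Properties for Algorithms}

An algorithm satisfies an axiom if all its outputs do. A system $S'$ is an \emph{improvement} of $S$ for agent $i$ if the two differ only in that $i$ moves weakly up in each ranking, possibly past $\emptyset$. Formally, for every $c$,
\begin{equation}\label{eq:improve}
x\succ_c y\ \Longrightarrow\ x\succ'_c y
\qquad\text{for all } x,y\in I\cup\{\emptyset\}\text{ with } y\neq i.
\end{equation}
An agent \emph{hides} a category by moving below $\emptyset$ in its ranking.

\begin{definition}[Incentive Properties]
An algorithm \emph{respects improvements} if a matched agent stays matched after any improvement for her. It gives \emph{no incentive to hide} if an unmatched agent stays unmatched after hiding any of her categories.
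\end{definition}

\begin{definition}[Consistency Properties]
An algorithm has a \emph{consistent matching} if all its runs on a given system return the same matching, and \emph{consistent matched agents} if they all match the same agents. It is \emph{independent of the baseline} if, for a given system, the set of matched agents does not depend on an auxiliary ordering of $I$.
\end{definition}

\section{Sequentially Processing Reserves}

\subsection{Formal Model}

A sequential reserve system $S=(I,C,q,\succ,C^*,\unrhd)$ also specifies a set $C^*\subseteq C$ of preferential categories and a weak order $\unrhd$ on $C$, called the precedence order. As in the definition of SCU, we break ties by category index to obtain a strict order $\rhd$. Thus $c\rhd d$ means that $c$ is processed before $d$. We put $c\rhd\emptyset$ for every $c\in C$.

\begin{definition}
A matching $\mu\in\Psi$ is a \emph{maximum beneficiary assignment} if it maximizes $\sum_{c\in C^*}|\mu(c)|$ over $\Psi$. It is \emph{optimal} if it also has maximum cardinality. The set of optimal matchings is $\Psi^*$.
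\end{definition}

Whether a matching in $\Psi$ is optimal depends only on its loads.

\begin{lemma}\label{lem:exist}
Every sequential reserve system has an optimal matching.
\end{lemma}

\begin{proof}
Fix a maximum beneficiary assignment $\beta$, and choose a maximum-cardinality matching $\nu$ with $|\nu\cap\beta|$ as large as possible. Suppose that $|\nu(c)|<|\beta(c)|$ for some $c$. Then $c$ has a vacancy in $\nu$, and we can move an agent of $\beta(c)\setminus\nu(c)$ into it. This increases $|\nu\cap\beta|$ without decreasing $|\nu|$, a contradiction. Hence $|\nu(c)|\geq|\beta(c)|$ for all $c$, and $\nu$ is optimal.
\end{proof}

\subsection{Two Sequential Axioms}\label{sec:axioms}

\begin{definition}[Order Preservation by Swapping]
A matching $\mu$ \emph{preserves order by swapping} if there are no matched agents $i,j$, each eligible for the other's category, with $\mu(j)\rhd\mu(i)$ and $i\succ_{\mu(j)}j$.
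\end{definition}

\begin{definition}[Respect for Precedence]\label{def:prec}
A pair $(i,c)$ with $c\rhd\mu(i)$ is a \emph{claim} against $\mu$ if some $\nu\in\Psi^*$, called a \emph{witness}, satisfies
\begin{enumerate}[label=(\alph*)]
\item $\mu(d)\subseteq\nu(d)$ for every $d\rhd c$;
\item $\nu(\ell)=c$ for every $\ell\in\mu(c)$ with $\ell\succ_c i$;
\item $\nu(i)=c$.
\end{enumerate}
The matching $\mu$ \emph{respects precedence} if there is no claim $(i,c)$ against it such that $i\succ_c j\succ_c\emptyset$ for some $j\in\mu(c)$.
\end{definition}

The words ``claim'' and ``witness'' only name parts of Sun's definition. Sun writes $\rhd$ both for the tie-broken order and for the strict part of $\unrhd$, which coincide when there are no ties. For order preservation, our reading implies the other. For respect for precedence, the other reading cannot be met together with maximum cardinality.

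\begin{example}\label{ex:ties}
Let $c_1$ and $c_2$ be tied ahead of $c_3$, with unit capacities and $C^*=C$. The eligible agents are ranked $i_1\succ_{c_1}j_1$, $i_2\succ_{c_2}j_2$ and $i_1\succ_{c_3}i_2$. Every maximum matching contains $(i_k,c_3)$ and $(j_k,c_k)$ for some $k\in\{1,2\}$. If the tie is left unbroken, no category precedes $c_k$. Then $\{(i_k,c_k),(j_{3-k},c_{3-k}),(i_{3-k},c_3)\}$ witnesses the claim $(i_k,c_k)$, and $i_k\succ_{c_k}j_k$. So no maximum matching would respect precedence.
\end{example}

\section{Sequential Category Updating Rule}

Order the eligible pairs linearly by
\[
(i,c)<(j,d)\quad\Longleftrightarrow\quad c\rhd d,\ \text{ or }\ c=d \text{ and } i\succ_c j .
\]
The SCU rule goes through the pairs in this order. It fixes a pair if some optimal matching contains it together with all the pairs fixed so far (Algorithm~\ref{alg}). Sun's formulation records the agents in $F$ rather than the pairs. It also skips $(i,c)$ when $i$ is already fixed or $c$ already has $q_c$ fixed agents. The test fails in both cases, so the two formulations are the same rule.

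\begin{algorithm}[ht]
\caption{Sequential Category Updating (SCU) Rule \citep{Sun}}
\label{alg}
\KwIn{A sequential reserve system $S$}
\KwOut{A matching $\mu$}
Choose any $\mu\in\Psi^*$, which exists by Lemma~\ref{lem:exist}, and set $F\gets\emptyset$\;
\ForEach{$e\in E$ in increasing order of $<$}{
  \If{some $\nu\in\Psi^*$ contains $F\cup\{e\}$}{
    Set $\mu\gets\nu$ for any such $\nu$, and set $F\gets F\cup\{e\}$\;
  }
}
\Return $\mu$\;
\end{algorithm}

\subsection{Properties of SCU}

The following lemma is all that we use about the algorithm.

\begin{lemma}\label{lem:key}
Every output $\mu$ of SCU is optimal. For every $\nu\in\Psi^*$ and every $e\in\nu\setminus\mu$, there is a pair $f\in\mu\setminus\nu$ with $f<e$.
\end{lemma}

\begin{proof}
Throughout the run, $F\subseteq\mu\in\Psi^*$ and $F$ only grows. So the output is optimal and contains every fixed pair. In particular $e$ was not fixed. Hence, when $e$ was examined, $F$ contained a pair $f\notin\nu$. This pair precedes $e$ and belongs to the output.
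\end{proof}

\begin{theorem}[{\citealp[Theorem~4]{Sun}}]\label{thm:main}
On sequential reserve systems, with $\rhd$ the tie-broken precedence order, the SCU rule has the following properties.
\begin{description}
\item[i) Fundamental:] eligibility compliance, maximum cardinality, non-wastefulness, respect for priorities.
\item[ii) Sequential:] maximum beneficiary assignment, order preservation by swapping, respect for precedence.
\item[iii) Incentive:] respect for improvements, no incentive to hide.
\item[iv) Consistency:] consistent matching, consistent matched agents, independence of the baseline.
\end{description}
\end{theorem}

\begin{proof}
Let $\mu$ be an output on $S$. It is optimal, which gives eligibility compliance and both maximum properties. It is non-wasteful, since otherwise a pair could be added to it.

\smallskip\noindent
\textbf{Precedence, Priorities and Swaps:}
A witness for a claim $(i,c)$ would contain $(i,c)\notin\mu$ and, by (a) and (b), every earlier pair of $\mu$. Lemma~\ref{lem:key} forbids this. So there is no claim against $\mu$, and $\mu$ respects precedence.

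Suppose that $i$ and $j$, with $i\succ_c j$ and $c=\mu(j)$, violate respect for priorities or order preservation. In both cases $c\rhd\mu(i)$, and exchanging the assignments of $i$ and $j$ preserves eligibility and all loads. The resulting matching witnesses the claim $(i,c)$, a contradiction.

\smallskip\noindent
\textbf{Consistency:}
If two outputs on $S$ differed, then by Lemma~\ref{lem:key} their symmetric difference would have no first pair. So $S$ alone determines the output, which gives all three consistency properties.

\smallskip\noindent
\textbf{Incentives:}
Let $S'$ be an improvement of $S$ for $i$, with pair order $<'$ and output $\mu'$. Suppose that $\mu'(i)=\emptyset$. We show that $\mu'=\mu$.

Passing to $S'$ removes no eligible pair and adds only pairs of $i$, so both matchings comply with eligibility in both systems. Each therefore has at least the cardinality and the beneficiary count of the other, and both are optimal in both systems. If they differ, then $\mu'\setminus\mu$ is nonempty because $|\mu'|=|\mu|$. Let $e$ be its first pair under $<'$. Lemma~\ref{lem:key} in $S$ gives $f\in\mu\setminus\mu'$ with $f<e$. The agent of $e$ is not $i$, so $f<'e$ by \eqref{eq:improve}. Lemma~\ref{lem:key} in $S'$ now gives $g\in\mu'\setminus\mu$ with $g<'f<'e$, contrary to the choice of $e$.

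Thus an agent who is unmatched after an improvement was unmatched before it, which is respect for improvements. When $i$ hides categories, the true system is an improvement for $i$ of the reported one, so she has no incentive to hide.
\end{proof}

The original proof of respect for improvements asserts that the outcome is unchanged when an agent improves in a category processed after her own. This can fail when she gains eligibility, which is the case relevant to hiding.

\begin{example}\label{ex:improve}
Let $c_1\rhd c_2$ have unit capacities and let $C^*=C$. Suppose that $i\succ_{c_1}j\succ_{c_1}\emptyset$ and nobody is eligible for $c_2$. The output is $\{(i,c_1)\}$. Once $i$ becomes eligible for $c_2$, it is $\{(j,c_1),(i,c_2)\}$.
\end{example}

\subsection{Uniqueness of SCU}

The proof of the main theorem is complete, and we turn to its companion. \citet[Theorem~5]{Sun} states that, under a strict precedence order, SCU is the only rule whose outputs are optimal and respect precedence. This statement is false.

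\begin{example}\label{ex:unique}
A single agent $i$ is eligible for two categories $c_1\rhd c_2$ of capacity one, and $C^*=C$. SCU returns $\{(i,c_1)\}$. The matching $\{(i,c_2)\}$ is also optimal. It respects precedence and priorities, because a violation of either requires two agents. A rule that returns it here and follows SCU elsewhere satisfies all the required axioms.
\end{example}

The axiom overlooks only claims on categories with a vacancy. Indeed, for $\nu\in\Psi$,
\begin{equation}\label{eq:full}
\text{a claim $(i,c)$ against $\nu$ violates respect for precedence if $c$ is full in $\nu$.}
\end{equation}
Otherwise all $q_c$ agents in $\nu(c)$ would rank above $i$, and a witness would have to assign them and $i$ to $c$.

\begin{theorem}\label{thm:unique}
Let $\mu$ be the output of SCU on a sequential reserve system with tie-broken order $\rhd$, and let $\nu$ be an optimal matching.
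\begin{enumerate}[label=(\roman*)]
\item There is no claim against $\nu$ if and only if $\nu=\mu$.
\item If some matching in $\Psi$ fills every category, then $\nu$ respects precedence if and only if $\nu=\mu$.
\item If $\nu$ respects precedence, then $\nu$ and $\mu$ match the same agents.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the first pair on which $\nu$ differs from another optimal matching $\nu'$ is $(i,c)\in\nu'$. Then $(i,c)$ is a claim against $\nu$ with witness $\nu'$. Indeed, the two matchings agree on all earlier pairs, so (a)--(c) hold and $\nu(i)$ is neither $c$ nor an earlier category.

\smallskip\noindent
\textbf{Parts (i) and (ii):}
We have shown that there is no claim against $\mu$. If $\nu\neq\mu$, their first difference belongs to $\mu$ by Lemma~\ref{lem:key}, so it is a claim against $\nu$. This proves (i). Under the hypothesis of (ii), $\nu$ fills every category, so (ii) follows from (i) and \eqref{eq:full}.

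\smallskip\noindent
\textbf{Part (iii):}
Let $K$ be the set of categories at which some sequence $i_1,c_1,\dots,i_k,c_k$ ends, where $\nu(i_1)=\emptyset$, $\mu(i_t)=c_t$ for $t\leq k$, and $\nu(i_{t+1})=c_t$ for $t<k$. Every category in $K$ is full in $\nu$. Otherwise, moving each $i_t$ to $c_t$ along a shortest sequence to that category would enlarge $\nu$.

Both matchings leave the same number $u$ of agents unmatched. Let $A$ be the set of agents that $\nu$ sends to $K\cup\{\emptyset\}$, so that $|A|=u+\sum_{c\in K}q_c$. By the definition of $K$, the matching $\mu$ also sends every agent of $A$ to $K\cup\{\emptyset\}$. By counting, it sends no other agent there and fills every category in $K$.

We may therefore exchange the two matchings on $A$. Let $\mu'$ follow $\nu$ on $A$ and $\mu$ elsewhere, and let $\nu'$ follow $\mu$ on $A$ and $\nu$ elsewhere. They have the loads of $\mu$ and $\nu$ respectively, so both are optimal. Suppose that $\mu$ and $\nu$ differ on $A$, and let $(i,c)$ be the first pair with $i\in A$ on which they differ. Then $c\in K$. Lemma~\ref{lem:key}, applied to $\mu'$, shows that $(i,c)\in\mu$. So $(i,c)$ belongs to $\nu'$ and is the first difference between $\nu$ and $\nu'$. It is thus a claim against $\nu$ on a full category, which by \eqref{eq:full} violates respect for precedence. Hence $\mu$ and $\nu$ agree on $A$, and they leave the same $u$ agents unmatched.
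\end{proof}

\section{Conclusion}

The SCU rule selects the lexicographically best optimal matching when pairs are ordered by tie-broken precedence and then by priority. All twelve properties in Sun's main theorem follow from this description. The description also settles what the axioms of the uniqueness theorem determine. They always determine who receives a unit. They determine each recipient's category as well if all units can be allocated, or if claims on vacancies are also excluded.

\end{document}
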